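\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\fin}{$\quad\blacktriangle$}
\renewcommand{\refname}{\centerline{\large\rm REFERENCES}}

\begin{document}

\begin{center}
{\large\bf POWER MAJORIZATION AND COMPARISON OF\\
GAUSSIAN QUADRATIC FORMS ABOVE THE MEAN}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
Two nonnegative central Gaussian quadratic forms are compared. If the
$p$-th powers of the weights of the first weakly majorize those of the
second, $0<p\le1$, then their tails are ordered from $\max\{1,2p\}$ times
the mean of the second form onwards. This is the best constant independent
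of the dimension. The exact form of Burnashev's comparison for small
arguments is also found.
\end{quotation}

\vskip 0.7cm

Throughout, $\xi_1,\xi_2,\ldots$ are independent standard normal variables.
A vector of weights $\ba=(a_1,\ldots,a_n)\in\mathbb{R}_+^n$ defines the form
$\sum a_i\xi_i^2$, with distribution function
$$
\beta(x,\ba)=\PP\left(\sum_{i=1}^n a_i\xi_i^2<x\right),\qquad x>0.
$$
Our subject is the range of $x$ in which one can guarantee that
\begin{equation}\label{main}
\beta(x,\ba)\le\beta(x,\bb).
\end{equation}
As in \cite{Bur}, {\it monotone} vectors are those whose components are
nonnegative and nonincreasing. Inequalities between vectors are componentwise.

\medskip
{\bf 1. Known comparison theorems}. Let $\ba,\bb$ be monotone.
Bakirov \cite[Theorem 1]{Bak} showed that the condition
\begin{equation}\label{sum}
\sum_{i=1}^k a_i\ge\sum_{i=1}^k b_i,\qquad k=1,\ldots,n,
\end{equation}
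implies \eqref{main} for $x\ge2\sum b_i$. Related results, including versions
for gamma variables, are given in \cite{BDHP,SB,RS,Hal}. Below this threshold
the two distribution functions may cross three times \cite{Yu17}.

If the weights are positive and
\begin{equation}\label{prod}
\prod_{i=1}^k a_i\ge\prod_{i=1}^k b_i,\qquad k=1,\ldots,n,
\end{equation}
then \eqref{main} holds for all $x$; see \cite[Theorem 1]{Yu11} and
\cite[Lemma 1]{Bur}. For constant $\bb$ this goes back to Okamoto \cite{Oka}.

{\it Remark} 1. Burnashev \cite{Bur} observed that twice the mean is too high
a threshold for signal detection, where one would like to go below the mean
$\sum b_i$. Condition \eqref{prod} needs no threshold, but a single very small
weight $a_n$ destroys it.

Conditions \eqref{sum} and \eqref{prod} are the two ends, $p=1$ and $p\to0$,
of the scale
\begin{equation}\label{pow}
\sum_{i=1}^k a_i^p\ge\sum_{i=1}^k b_i^p,\qquad k=1,\ldots,n.
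\end{equation}
This condition becomes stronger as $p$ decreases, since increasing convex
functions preserve weak majorization \cite[5.A.2]{MOA}. We ask how the
threshold moves along the scale, and whether it reaches the mean. Let $C(p)$ be
the smallest constant such that, for every $n$, condition \eqref{pow} implies
\eqref{main} for all $x\ge C(p)\sum b_i$. The answer (Theorem 1 and
Proposition 2) is
\begin{equation}\label{answer}
C(p)=\begin{cases}
1, & 0<p\le1/2,\\
2p, & 1/2\le p\le1,\\
\infty, & p>1.
\end{cases}
\end{equation}
So the threshold reaches the mean exactly at $p=1/2$, when standard deviations
are compared instead of variances. No positive power takes it lower, although
in the limiting case \eqref{prod} it is zero.

For small $x$ there is a condition of another type. For positive $\ba,\bb$,
not necessarily monotone, put
$$
D=\left(\prod_{i=1}^n\frac{a_i}{b_i}\right)^{1/2},\qquad
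d=\max_i\left(\frac1{b_i}-\frac1{a_i}\right).
$$
If $D>1$, then $d>0$, and \eqref{main} holds for $x\le(2\ln D)/d$
\cite[Proposition 1]{Bur}. We begin with the exact form of this bound, which
is simple, and then turn to \eqref{answer}.

\medskip
{\bf 2. The first result}. For $n\ge2$ let $\eta$ have a density on $(0,1)$
proportional to $w^{(n-3)/2}(1-w)^{1/2}$. For $D>1$ let $t_n(D)$ be the root of
$$
\EE e^{-t\eta/2}=1/D.
$$

P r o p o s i t i o n \,1. {\it Let $n\ge2$, and let $\ba,\bb$ be positive
vectors with $D>1$. Then \eqref{main} holds for $x\le t_n(D)/d$. For every
larger $x$ it fails for some pair with the same $n$, $D$ and $d$.}

P r o o f. Number the coordinates so that $\ba$ is monotone, and put
$c_i=a_i/(1+da_i)$. Then $\bc$ is monotone and $\bc\le\bb$. Let
$\bb'=(b_1',c_2,\ldots,c_n)$, where $b_1'\ge c_1$ is chosen so that
$\prod b_i'=\prod b_i$. For $k<n$ the product of the $k$ smallest components of
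$\bb'$ does not exceed the corresponding product for $\bb$. Hence
$\beta(x,\bb')\le\beta(x,\bb)$ by \eqref{prod}. If $b_1'\le a_1$, then
$\bb'\le\ba$ and \eqref{main} follows.

Let $b_1'>a_1$. Take a random vector $\mathbf y$ in the ball
$|\mathbf y|^2<x$ with density proportional to $\exp\{-\sum y_i^2/(2a_i)\}$,
and put $W=y_2^2+\ldots+y_n^2$. As in \cite{Bur}, comparison of the Gaussian
densities gives
\begin{equation}\label{ratio}
\frac{\beta(x,\bb')}{\beta(x,\ba)}=
D\,\EE\exp\left\{-\frac12\sum_{i=1}^n
\left(\frac1{b_i'}-\frac1{a_i}\right)y_i^2\right\}\ge D\,\EE e^{-dW/2}.
\end{equation}
The ratio of the densities of $W$ and $x\eta$ at a point $w\in(0,x)$ is
proportional to
$$
\int\!\!\int_0^1\exp\left\{-\frac{(x-w)t^2}{2a_1}-
w\sum_{i=2}^n\frac{\omega_i^2}{2a_i}\right\}dt\,d\omega ,
$$
where $\omega$ runs over the unit sphere of $\mathbb{R}^{n-1}$. This ratio does
not increase in $w$, because $a_1$ is the largest weight. By Chebyshev's
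inequality for two monotone functions, $\EE e^{-dW/2}\ge\EE e^{-dx\eta/2}$.
The last quantity is at least $1/D$ for $x\le t_n(D)/d$, which proves
\eqref{main}.

Now take $a_1=\ldots=a_n=L$, $b_2=\ldots=b_n=L/(1+dL)$ and
$b_1=L(1+dL)^{n-1}/D^2$. For large $L$ this pair has the given $D$ and $d$.
By the equality in \eqref{ratio}, as $L\to\infty$ the ratio
$\beta(x,\bb)/\beta(x,\ba)$ tends to $D\,\EE e^{-dx\eta/2}$, which is less than
$1$ for $x>t_n(D)/d$. \fin

{\it Remark} 2. Jensen's inequality gives
$t_n(D)\ge\frac{n+2}{n-1}\,2\ln D$. For fixed $n$ and $D\to\infty$, the value
$t_n(D)$ has order $D^{2/(n-1)}$. For fixed $D$ and $n\to\infty$ it tends to
$2\ln D$, so Burnashev's bound is the best one that depends only on $D$ and $d$.

\medskip
{\bf 3. Estimates of the mode}. Reducing a comparison problem to the location
of a mode is the method of \cite{BDHP,SB,RS}. Two additional difficulties arise
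for $p<1$. The mean grows when the weights are moved apart with
$\sum a_i^p$ fixed, and the relevant mode belongs to an exponentially tilted
density. Lemma 2 will restrict the vectors to be considered, and Lemma 3 gives
the estimates needed for them.

For $c>0$ define
$$
T_cg(v)=\frac1{2c}\int_0^v e^{-u/(2c)}g(v-u)\,du .
$$
This operator multiplies the Laplace transform $\hat g(\lambda)$ by
$(1+2c\lambda)^{-1}$. Applied to the density of a form, it adds two weights
equal to $c$. We have
\begin{equation}\label{T}
2c\,(T_cg)'=g-T_cg,\qquad
c\,\frac{\partial}{\partial c}T_c^jg=j\,(T_c^{j+1}g-T_c^jg).
\end{equation}
The density of a nonzero form is positive and smooth on $(0,\infty)$. It is
also unimodal: a convolution of gamma laws is self-decomposable, and all
self-decomposable laws are unimodal by Yamazato's theorem \cite{Yam}.
We need the following consequence of this theorem.

\smallskip
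L e m m a \ 1. {\it Let $h$ be the density of a nonzero form, and let
$h'(x)\ge0$ at some $x>0$. Then $h'/h$ is nonnegative and nonincreasing on
$(0,x]$.}

P r o o f. Let $c_i$ be the weights and $s_0=1/(2\max c_i)$. For $s>-s_0$ the
function $e^{-sv}h(v)$ is proportional to the density of the form with weights
$c_i/(1+2sc_i)$, so it is unimodal. Thus $h'/h-s$ cannot pass from negative to
positive values. It follows that $\max\{h'/h,-s_0\}$ is nonincreasing. This
function is nonnegative at $x$, so it coincides with $h'/h$ on $(0,x]$. \fin

\smallskip
For the density $f$ of a nonzero form and fixed $x,p>0$ put
$$
\Lambda(c)=c^{1-p}\,T_cf(x),\qquad r(c)=\frac{T_c^2f(x)}{T_cf(x)},\qquad c>0.
$$
By \eqref{T},
\begin{equation}\label{Lam}
c\Lambda'(c)=(r(c)-p)\Lambda(c).
\end{equation}

L e m m a \ 2. {\it Let $0<p<1$ and $\Lambda'(c_*)=0$. Then $\Lambda'>0$ on
$(0,c_*)$ and $\Lambda'<0$ on $(c_*,\infty)$.}

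P r o o f. It suffices to show that $r'(c)<0$ whenever $r(c)<1$. Put
$h_j=T_c^jf$. By \eqref{T}, the inequality $r(c)<1$ means $h_2'(x)>0$. By
Lemma 1, $h_2$ does not decrease on $(0,x]$. Hence $h_3(x)\le h_2(x)$, that is,
$h_3'(x)\ge0$. Lemma 1 applied to $h_3$ gives, at the point $x$,
$$
h_1h_3-h_2^2=4c^2\left[h_3h_3''-(h_3')^2\right]\le0 .
$$
Using \eqref{T} again, we get $cr'=2h_3/h_1-r-r^2\le r^2-r<0$. \fin

\smallskip
L e m m a \ 3. {\it Let $2\le m\le n$, $c_1=\gamma>1$, $c_2=\ldots=c_m=1$ and
$0<c_k\le1$ for $k>m$. Let $h$ be the density of the form with the $n+4$
weights $c_1,\ldots,c_n,\gamma,\gamma,1,1$, and let $h'(x)=0$, $x>0$. Put
$$
S=\gamma+1,\qquad \tau_1=\frac{3\gamma+m+1}{m+4},\qquad
R(\sigma)=\sum_{k>m}\frac{c_k}{1-\sigma c_k}.
$$}

1) {\it If $\gamma\le5$ and $0<\tau\le\tau_1$, then}
\begin{equation}\label{mode1}
x<2S+(m-2)+(S-2\tau)+R\left(\frac{\tau}{2\gamma}\right).
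\end{equation}

2) {\it If $\gamma\ge5$, then}
\begin{equation}\label{mode2}
x<2S+(m-2)\left(1+\frac1\gamma\right)+R\left(\frac1S\right).
\end{equation}

P r o o f. Put $w_1=w_2=3$ and $w_k=1$ for $k\ge3$, so that
$\hat h(\lambda)=\prod(1+2c_k\lambda)^{-w_k/2}$. We have $h(0)=0$, and
$h'\ge0$ on $(0,x]$ by Lemma 1.

1) We first show that
\begin{equation}\label{diff}
8\gamma h''+2Sh'+h\ge0\quad\mbox{on }(0,\infty).
\end{equation}
The density $h_0$ of the form with weights $\gamma,\gamma,\gamma,1,1,1$ is
proportional to $ve^{-\mu v}I_1(\kappa v)$. Here $\mu=S/(4\gamma)$,
$\kappa=(\gamma-1)/(4\gamma)$, and $I_j$ are the modified Bessel functions.
Since $h_0(0)=h_0'(0)=0$ and $h$ is the convolution of $h_0$ with a probability
law, it is enough to prove \eqref{diff} for $h_0$. Using $(tI_1)'=tI_0$ and
$I_0'=I_1$, we find that its left side is then a positive multiple of
$$
\mu^2vI_1-2\mu\kappa vI_0+2\kappa I_0+\kappa^2vI_1 ,
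$$
with all Bessel functions taken at $t=\kappa v$. As a polynomial in $\mu$, this
expression has discriminant
$$
4\left(t^2I_0^2-2tI_0I_1-t^2I_1^2\right)=4t^2\left(I_0I_2-I_1^2\right).
$$
The Tur\'an-type inequality $I_0(t)I_2(t)\le I_1^2(t)$, $t>0$, of \cite{TN}
now gives \eqref{diff}.

Differentiation of $\hat h$ gives the standard identity
$vh(v)=\sum w_kc_kT_{c_k}h(v)$. Put
$$
e_k=1-\frac{T_{c_k}h(x)}{h(x)}=
\frac1{h(x)}\int_0^xe^{-u/(2c_k)}h'(x-u)\,du .
$$
Then $e_1>e_2=\ldots=e_m>0$. The identity and its derivative at $v=x$ read
$x=\sum w_kc_k(1-e_k)$ and $\sum w_ke_k=2$. Therefore
\begin{equation}\label{xform}
x=-2\tau+\sum_{k=1}^nw_k\left[c_k+(\tau-c_k)e_k\right].
\end{equation}
Since $\tau\le\tau_1<\gamma$, we have
$$
3(\tau-\gamma)e_1+(m+1)(\tau-1)e_2<(m+4)(\tau-\tau_1)e_2\le0 .
$$
So the terms with $k\le m$ in \eqref{xform} add up to less than
$3\gamma+m+1=3S+m-2$.

For the other terms put $g=h+2\tau h'$ and $\sigma=\tau/(2\gamma)<1/2$. Then
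$g(x)=h(x)$ and $c_k+(\tau-c_k)e_k=c_kT_{c_k}g(x)/g(x)$. On $(0,x]$,
$$
g'+\frac\sigma2\,g=\frac\sigma2\left(8\gamma h''+2Sh'+h\right)+
\left(1-\frac{\tau(S-\tau)}{2\gamma}\right)h'\ge0,
$$
because $\tau(S-\tau)\le S^2/4\le2\gamma$ for $1\le\gamma\le5$. Hence
$g(x-u)\le e^{\sigma u/2}g(x)$, and so $T_{c_k}g(x)\le g(x)/(1-\sigma c_k)$ for
$k>m$. This proves \eqref{mode1}.

2) Put $s=1/(2S)$, $\varphi(v)=e^{sv}h'(v)$ and $\alpha_k=c_k/(1-c_k/S)$.
In particular, $\alpha_1=\gamma S$ and $\alpha_2=\ldots=\alpha_m=S/\gamma$.
The transform $\hat\varphi(\lambda)$ is proportional to
$(\lambda-s)\prod(1+2\alpha_k\lambda)^{-w_k/2}$. For $\lambda>s$ it follows that
$$
-\frac{d}{d\lambda}\,\frac{\hat\varphi(\lambda)}{\lambda}=
\frac{\hat\varphi(\lambda)}{\lambda}\left[\sum_{k=1}^n
\frac{w_k\alpha_k}{1+2\alpha_k\lambda}+\frac1\lambda-\frac1{\lambda-s}\right].
$$
Inverting the transforms, we obtain
$$
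\begin{gathered}
x\int_0^x\varphi(x-u)\,du=\int_0^xK(u)\varphi(x-u)\,du,\\
K(u)=\sum_{k=1}^nw_k\alpha_k\left(1-e^{-u/(2\alpha_k)}\right)+u-
\frac{e^{su}-1}{s}.
\end{gathered}
$$
On $(0,x]$ the function $\varphi$ is nonnegative and not identically zero.
Hence $x\le K(u)$ for some $u\ge0$. With $t=su$ and $z=1/\gamma$,
$$
K(u)\le2S+\sum_{k\ge3}\alpha_k-2S\,G(t,z),\qquad
G(t,z)=e^t-t-\frac32z-\frac32\int_0^te^{-zv}dv .
$$
It remains to check that $G(t,z)>0$ for $t\ge0$ and $0\le z\le1/5$. Since $G$
is concave in $z$, only the two endpoints matter. First, $G(t,0)=e^t-5t/2>0$.
Next, the function $G_1(t)=G(t,1/5)=e^t-t-7.8+7.5e^{-t/5}$ satisfies
$G_1''\ge1$. From $e^{0.8}=2.22554\ldots$ and $e^{-0.16}=0.85214\ldots$ we get
$G_1(0.8)>0.016$ and $|G_1'(0.8)|<0.06$. Thus $G_1(t)>0.016-0.06^2/2>0$. \fin

\medskip
{\bf 4. Extension of Bakirov's theorem}. If $F_n$ is the $\chi_n^2$
distribution function and $\omega$ is uniform on the unit sphere of
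$\mathbb{R}^n$, then
\begin{equation}\label{polar}
\beta(x,\ba)=\EE F_n\left(\frac{x}{\sum a_i\omega_i^2}\right).
\end{equation}
The function $t\mapsto F_n(x/t)$ is smooth on $[0,\infty)$. So $\beta(x,\cdot)$
is continuously differentiable on $\mathbb{R}_+^n$, including the boundary.

The derivative of $\PP(a\xi_1^2<v)$ in $a>0$ is minus the density of
$a\chi_3^2$ at $v$. Hence $\partial\beta/\partial a_k=-T_{a_k}f(x)$ for $a_k>0$,
where $f$ is the density of the form with weights $\ba$. In the variables
$u_k=a_k^p$ this becomes
\begin{equation}\label{grad}
\frac{\partial\beta}{\partial u_k}=-\frac1p\,\Lambda(a_k)<0,\qquad a_k>0.
\end{equation}
If $p<1$ and $a_k=0$, then $\partial\beta/\partial u_k=0$.

We shall use the following observation twice.

\smallskip\noindent
$(*)$ {\it If $a_1\ge a_2>0$ and $\Lambda'<0$ on $[a_2,a_1]$, then a small
transfer from $u_2$ to $u_1$ strictly increases $\beta(x,\ba)$.}
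\smallskip

\noindent Indeed, $r(c)$ is jointly continuous in $c$ and $\ba$. By \eqref{Lam},
the inequality $\Lambda'<0$ persists on the current interval $[a_2,a_1]$ during
a small transfer. The rate of change of $\beta$ is
$[\Lambda(a_2)-\Lambda(a_1)]/p$, which is positive as soon as $a_1>a_2$.

\smallskip
T h e o r e m \,1. {\it Let $0<p\le1$, and let the monotone vectors
$\ba,\bb\in\mathbb{R}_+^n$ satisfy \eqref{pow}. Then}
$$
\beta(x,\ba)\le\beta(x,\bb),\qquad x\ge\max\{1,2p\}\sum_{i=1}^nb_i .
$$

P r o o f. We may assume that $\bb\ne0$ and $1/2\le p<1$. Indeed, \eqref{pow}
with $p<1/2$ implies \eqref{pow} with $p=1/2$. If \eqref{pow} holds with $p=1$,
then $(1+\varepsilon)\ba$ and $\bb$ satisfy it for some $p<1$, and we can let
$\varepsilon\to0$.

We may also assume equality in \eqref{pow} for $k=n$. To achieve it, lower
$a_n$, then (if $a_n$ has reached zero) $a_{n-1}$, and so on. This preserves
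\eqref{pow} and does not decrease $\beta(x,\ba)$.

Fix $x\ge2p\sum b_i$. Let $\mathcal K$ be the compact set of
$\bu\in\mathbb{R}_+^n$ with $\sum u_i=\sum b_i^p$ whose $k$ largest components
have sum at least $b_1^p+\ldots+b_k^p$ for every $k$. From now on $\ba$ denotes
a monotone vector for which $\bu=(a_1^p,\ldots,a_n^p)$ maximizes $\beta$ on
$\mathcal K$. We suppose that $\ba\ne\bb$ and derive the contradiction
$x<2p\sum b_i$.

\smallskip
{\it Form of the extremal vector}. Consider the indices $k\in\{0,\ldots,n\}$ for
which \eqref{pow} is an equality. Since $\ba\ne\bb$, some two consecutive
indices $i<m$ of this kind have $m-i\ge2$. Then
$$
a_{i+1}>b_{i+1}\ge b_m>a_m .
$$
Any small change of $u_{i+1},\ldots,u_m$ that preserves their sum and their
nonnegativity stays in $\mathcal K$. If $a_m=0$, a transfer from $u_{i+1}$ to
$u_m$ would increase $\beta$. So $a_m>0$, and \eqref{grad} gives
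$$
\Lambda(a_{i+1})=\ldots=\Lambda(a_m).
$$
By Rolle's theorem, $\Lambda'(c_*)=0$ for some $c_*\in(a_m,a_{i+1})$. By
Lemma 2, the weights $a_{i+1},\ldots,a_m$ take only two values.

A transfer from $u_2$ to $u_1$ also stays in $\mathcal K$. By Lemma 2 and $(*)$,
maximality therefore forces $a_2\le c_*$. Hence $i=0$, and the larger of the two
values is taken only once. This argument applies to every pair $i<m$ as above,
so \eqref{pow} is an equality for all $k\ge m$. We conclude that
\begin{equation}\label{shape}
a_1>a_2=\ldots=a_m>0,\qquad \sum_{k=1}^ma_k^p=\sum_{k=1}^mb_k^p,\qquad
a_k=b_k\quad(k>m).
\end{equation}
Zero weights, if there are any, are now discarded.

\smallskip
{\it Passage to a mode}. Put $H=T_{a_1}T_{a_2}f$ and $s=H'(x)/H(x)$. By
\eqref{T},
$$
T_{a_1}f(x)=(1+2a_2s)H(x),\qquad T_{a_2}f(x)=(1+2a_1s)H(x).
$$
In particular $1+2a_1s>0$, so all the numbers $c_k=a_k/(1+2a_ks)$ are positive.
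They are ordered in the same way as the $a_k$. The equality
$\Lambda(a_1)=\Lambda(a_2)$ becomes
$$
c_1/c_2=(a_1/a_2)^p=:\gamma>1 .
$$
Multiplying $x$ and all weights by a common factor, we arrange that $c_2=1$.
Then $e^{-sv}H(v)$ is proportional to the density $h$ of Lemma 3, and $h'(x)=0$.

Keep the notation $S$, $\tau_1$, $R$ of that lemma, and put
$$
\theta=\frac1p-1\in(0,1],\qquad \delta=\gamma-1,\qquad z=\frac1\gamma,\qquad
\zeta=z^\theta,\qquad j=m-2 .
$$
The difference $1/c_k-1/a_k$ does not depend on $k$. Comparing $k=1$ with
$k=2$, and using concavity of $t^\theta$, we get
\begin{equation}\label{a2}
a_2=\frac{1-z^{1/p}}{1-z}\ge1,\qquad
2pa_2=\frac2{1-z}\int_z^1t^\theta dt\ge1+\zeta .
\end{equation}
Moreover,
\begin{equation}\label{sh}
a_2(2p+\delta)\ge S.
\end{equation}
Indeed, with $a_1/a_2=e^{2L}$ this is equivalent to
$(2p-1)\sinh L\ge\sinh((2p-1)L)$, which holds by convexity.

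\smallskip
{\it Lower bounds for the threshold}. For $y\ge0$, Taylor's formula and Jensen's
inequality give
$$
(1+y)^{1/p}\ge1+\frac yp+\frac{\theta y^2}{p}\int_0^1\frac{1-t}{1+ty}\,dt
\ge1+\frac yp+\frac{\theta y^2}{2p(1+y/3)} .
$$
By \eqref{shape} and the power mean inequality,
$b_1+\ldots+b_m\ge ma_2(1+\delta/m)^{1/p}$. Take $y=\delta/m$ and apply
\eqref{a2} and \eqref{sh}. We obtain
\begin{equation}\label{head}
\begin{split}
2p\sum_{k\le m}b_k&\ge2a_2(2p+\delta)+2pa_2j+
\frac{a_2\theta\delta^2}{m+\delta/3}\\
&\ge2S+j(1+\zeta)+\frac{\theta\delta^2}{m+\delta/3}.
\end{split}
\end{equation}
For the remaining weights we have
\begin{equation}\label{tail}
2p\sum_{k>m}b_k\ge R(\sigma)\qquad\mbox{if}\quad(1-\sigma)(1+\zeta)\ge1 .
\end{equation}
Indeed, for $k>m$ it follows from \eqref{a2}, $c_k\le1$ and $2p\ge1$ that
$$
\frac1{c_k}-\sigma\ge\frac1{c_k}-1+\frac1{2pa_2}\ge
\frac1{2p}\left(\frac1{c_k}-1+\frac1{a_2}\right)=\frac1{2pa_k}=\frac1{2pb_k}.
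$$

{\it The case $\gamma\ge5$}. Since $\zeta\ge z$, the value $\sigma=1/S$
satisfies the condition in \eqref{tail}. So \eqref{mode2}, \eqref{head} and
\eqref{tail} give $x<2p\sum b_i$.

\smallskip
{\it The case $\gamma<5$}. Now $\delta<4$ and $\zeta\ge z>1/5$. Apply
\eqref{mode1} with
$$
\tau=\min\{\tau_1,\tau_2\},\qquad \tau_2=\frac S2-\frac{\theta\delta^2}{2S}>0 .
$$
We first check that $\sigma=\tau/(2\gamma)$ satisfies the condition in
\eqref{tail}. Put $\varepsilon=(1-z)^2/4<0.16$. Since $\tau\le\tau_2$ and
$S^2=\delta^2+4\gamma$,
$$
(1-\sigma)(1+z)\ge1-(1-\theta)\varepsilon .
$$
Also,
$$
\zeta\ge z+(1-\theta)z\ln\frac1z\ge z+(1-\theta)\frac{2z(1-z)}{1+z}.
$$
These two estimates give
$$
\begin{gathered}
(1+z)\left[(1-\sigma)(1+\zeta)-1\right]\ge
(1-\theta)\left[0.84\,\frac{2z(1-z)}{1+z}-(1+z)\varepsilon\right]=\\
=\frac{(1-\theta)(1-z)}{4(1+z)}\left[6.72z-(1+z)^2(1-z)\right]\ge0,
\end{gathered}
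$$
because $6.72z>1.3$ and $(1+z)^2(1-z)\le32/27$.

By \eqref{mode1}, \eqref{head} and \eqref{tail}, it remains to show that
\begin{equation}\label{last}
S-2\tau_l\le j\zeta+\frac{\theta\delta^2}{m+\delta/3},\qquad l=1,2 .
\end{equation}

For $l=1$ the left side is $j\delta/(j+6)$. As $m+\delta/3\le j+6$, it suffices
to prove
$$
j(\delta-6\zeta-j\zeta)\le\theta\delta^2 .
$$
This is clear if $\zeta\ge2/3$. If $\zeta<2/3$, then $5^{-\theta}<2/3$, so
$\theta>1/4$. The log-concave function $\theta5^{-\theta}$ exceeds $1/6$ at both
ends of $[1/4,1]$, whence $\theta\zeta>1/6$. Also
$\delta-6\zeta\le\delta(1-3\zeta/2)\le0.7\delta$. Maximizing over $j$, we get
$$
j(\delta-6\zeta-j\zeta)\le\frac{0.49\,\delta^2}{4\zeta}<\theta\delta^2 .
$$

For $l=2$ the left side of \eqref{last} is $\theta\delta^2/S$. Put
$t=j-2\delta/3$, so that $m+\delta/3=t+S$. If $t\le0$, there is nothing to
prove. If $t>0$, then since $\zeta/\theta\ge1/5$, it suffices to show that
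$5\delta^2t\le Sj(t+S)$. We have $S\ge3\delta/2$, and therefore
$$
Sj(t+S)\ge\frac{3\delta}2\left(t+\frac{2\delta}3\right)
\left(t+\frac{3\delta}2\right)=
\frac{3\delta}2\left(t^2+\delta^2+\frac{13}6t\delta\right)
\ge\frac{25}4\,\delta^2t .
$$
This proves \eqref{last}.

In both cases $x<2p\sum b_i$, a contradiction. Hence the maximum on
$\mathcal K$ is attained at $\ba=\bb$. \fin

\smallskip
The next statement completes the proof of \eqref{answer}.

P r o p o s i t i o n \,2. 1) {\it Let $0<p\le1$, $n\ge2$ and
$\bb=(1,1,0,\ldots,0)$. For each $0<x<2p\sum b_i$ there is a monotone $\ba$
satisfying \eqref{pow} for which \eqref{main} fails.}

2) {\it Let $0<p\le1$ and $C<1$. For some $n$ there are monotone $\ba,\bb$
satisfying \eqref{pow} for which \eqref{main} fails at a point $x>C\sum b_i$.}

3) {\it If $p>1$, the same is true for every $C<\infty$, already with $n=2$.}

P r o o f. 1) For the form with weights $\bb$, the functions $T_1f$ and $T_1^2f$
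are the densities of $\chi_4^2$ and $\chi_6^2$. So $r(1)=x/4<p$, and
$\Lambda'(1)<0$ by \eqref{Lam}. It remains to apply $(*)$.

2) By part 1), there is a positive vector $(a_1,a_2)$ with $a_1^p+a_2^p=2$ and
$\beta(2p,(a_1,a_2))>\beta(2p,(1,1))$. Append $N$ weights equal to $M/N$ to both
vectors. As $N\to\infty$, their contribution to each form tends to $M$ in
probability. Hence for large $N$ inequality \eqref{main} fails at $x=M+2p$,
while $\sum b_i=M+2$. Choose $M$ so that $M+2p>C(M+2)$.

3) Fix any $x>0$, and take $\ba=(1,0)$,
$\bb=((1-\varepsilon^p)^{1/p},\varepsilon)$. Then $b_1=1-o(\varepsilon)$ as
$\varepsilon\to0$. By \eqref{polar}, $\partial\beta/\partial a_2<0$ at $(1,0)$.
So $\beta(x,\bb)<\beta(x,\ba)$ for small $\varepsilon$, while $\sum b_i\le2$.
\fin

{\it Remark} 3. For $1/2\le p\le1$ the constant $2p$ is exact in every dimension
$n\ge2$. For $p<1/2$ and a fixed $n\ge2$ the best constant lies between $2p$ and
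$1$; we do not determine it.

\smallskip
The case $p=1/2$ can be stated in terms of linear maps of
$\bxi=(\xi_1,\ldots,\xi_n)$.

C o r o l l a r y \,1. {\it Let $A,B$ be real $n\times n$ matrices. Suppose that
for every $k$ the sum of the $k$ largest singular values of $A$ is at least the
corresponding sum for $B$. Then
$$
\PP\left(|A\bxi|^2<x\right)\le\PP\left(|B\bxi|^2<x\right),\qquad
x\ge\EE|B\bxi|^2 .
$$
In particular, this holds if $B$ is a convex combination of matrices $UAV$ with
orthogonal $U,V$.}

P r o o f. The weights of the two forms are the squared singular values, so
Theorem 1 applies with $p=1/2$. The last assertion holds because the sum of the
$k$ largest singular values is an orthogonally invariant norm. \fin

\medskip
{\bf 5. Examples}. 1. Take all $b_i$ equal to $1$. Then \eqref{pow} reduces to
its last inequality, and Theorem 1 gives
$$
\PP\left(\sum_{i=1}^na_i\xi_i^2<x\right)\le\PP\left(\chi_n^2<x\right),
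\qquad x\ge n,\qquad\mbox{if}\quad\frac1n\sum_{i=1}^n\sqrt{a_i}\ge1 .
$$
Bakirov's theorem gives this only for $x\ge2n$. The criterion \eqref{prod} and
Proposition 1 require $\prod a_i\ge1$, whereas here some weights may vanish.

For large $n$ the bound $n$ cannot be replaced by $Cn$ with $0<C<1$. Indeed, for
$\ba=(n^2,0,\ldots,0)$ and $x=Cn$, the left side has order $n^{-1/2}$ and the
right side is exponentially small.

2. Let the signal $\bxi$ pass through $n$ parallel channels with gains $A_{ii}$
and arbitrary real crosstalk coefficients $A_{ij}$, $i\ne j$. The diagonal part
of $A$ is the average of $UAU$ over the diagonal matrices $U$ with entries
$\pm1$. By Corollary 1,
$$
\PP\left(\sum_{i=1}^n\Big(\sum_{j=1}^nA_{ij}\xi_j\Big)^2<x\right)\le
\PP\left(\sum_{i=1}^nA_{ii}^2\xi_i^2<x\right),\qquad x\ge\sum_{i=1}^nA_{ii}^2 .
$$
Thus crosstalk cannot lower the probability that the output energy reaches $x$,
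provided $x$ is at least the mean energy without crosstalk. This restriction is
exact in general. For $n=2$, $A_{11}=A_{22}=1$ and $A_{12}=A_{21}=\varepsilon$,
the singular values are $1\pm\varepsilon$. By the proof of Proposition 2, the
inequality fails at any given $x\in(0,2)$ for small $\varepsilon>0$.

\begin{thebibliography}{99}
\bibitem{Bur}
{\it Burnashev M. V.} Two Theorems on Distribution of Gaussian Quadratic
Forms // Problems of Information Transmission. 2017. V. 53. no. 3.
arXiv:1802.07936.
\bibitem{Bak}
{\it Bakirov N. K.} Comparison Theorems for Distribution Functions of Quadratic
Forms of Gaussian Vectors // Theory of Probability and Its Applications. 1995.
V. 40. no. 2.
\bibitem{BDHP}
{\it Bock M. E., Diaconis P., Huffer F. W., Perlman M. D.} Inequalities for
Linear Combinations of Gamma Random Variables // Canadian Journal of
Statistics. 1987. V. 15. P. 387--395.
\bibitem{SB}
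{\it Sz\'ekely G. J., Bakirov N. K.} Extremal Probabilities for Gaussian
Quadratic Forms // Probability Theory and Related Fields. 2003. V. 126.
P. 184--202.
\bibitem{RS}
{\it Roosta-Khorasani F., Sz\'ekely G. J.} Schur Properties of Convolutions of
Gamma Random Variables // Metrika. 2015. V. 78. P. 997--1014.
\bibitem{Hal}
{\it Hallman E.} Extremal Bounds for Gaussian Trace Estimation. 2024.
arXiv:2411.15454.
\bibitem{Yu17}
{\it Yu Y.} On the Unique Crossing Conjecture of Diaconis and Perlman on
Convolutions of Gamma Random Variables // Annals of Applied Probability. 2017.
V. 27. arXiv:1607.02689.
\bibitem{Yu11}
{\it Yu Y.} Some Stochastic Inequalities for Weighted Sums // Bernoulli. 2011.
V. 17. P. 1044--1053.
\bibitem{Oka}
{\it Okamoto M.} An Inequality for the Weighted Sum of $\chi^2$ Variates //
Bulletin of Mathematical Statistics. 1960. V. 9. P. 69--70.
\bibitem{MOA}
{\it Marshall A. W., Olkin I.,  Arnold B. C.} Inequalities: Theory of
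Majorization and Its Applications. 2nd ed. New York: Springer, 2011.
\bibitem{Yam}
{\it Yamazato M.} Unimodality of Infinitely Divisible Distribution Functions of
Class $L$ // Annals of Probability. 1978. V. 6. P. 523--531.
\bibitem{TN}
{\it Thiruvenkatachar V. R., Nanjundiah T. S.} Inequalities Concerning Bessel
Functions and Orthogonal Polynomials // Proceedings of the Indian Academy of
Sciences, Section A. 1951. V. 33. P. 373--384.
\end{thebibliography}

\end{document}
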